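# Deadbeat Transmission Timetables for Weakly Coupled Distributed Systems under Denial-of-Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interconnected linear systems controlled by fixed sample-and-hold feedback over a channel subject to Denial-of-Service (DoS). We ask how much resilience can be gained by changing only the transmission instants. First, we show that a finite, state-independent timetable can bring every initial state exactly to zero. This holds for generic, sufficiently weakly coupled networks of $N$ subsystems, each with between $1$ and $N$ unstable poles and none on the imaginary axis, under a rank condition. The condition is automatic if there are no stable open-loop poles, and in general it cannot be lowered by one. Second, we show that such a timetable tolerates any prescribed DoS duty cycle below one, provided that attacks are infrequent enough and the channel is fast enough. Fast Round-robin, and its event-triggered hybrid with small thresholds, fail above an explicit duty cycle smaller than one.

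## I. Introduction

Many cyber-physical systems consist of physically coupled units whose feedback loops share one wireless channel. A jammer that occupies the channel opens all the loops at once. In an installed plant the controllers may be hard to replace, while the transmission schedule is easy to reprogram. It is then natural to ask how much protection the schedule alone can provide.

In [1], De Persis and Tesi describe DoS by an average dwell time $\tau_D$ and a duty cycle $1/T$. In [2], Feng, Tesi and De Persis consider $N$ weakly coupled subsystems under static sample-and-hold feedback. For Round-robin with slot length $\Delta$, they obtain the stability condition
$$\frac1T+\frac{N\Delta}{\tau_D}<\frac{\omega_1}{\omega_1+\omega_2},\tag{1}$$
where $\omega_1$ and $\omega_2$ are Lyapunov decay and growth rates. They also design an event-triggered hybrid strategy that retains (1) with fewer packets. Round-robin thus serves as the level of resilience that a sparser strategy should try to match.

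Duty cycles close to one have been reached by changing the controller. In [3], this is done with a predictor at the actuator. In [4], a deadbeat gain is co-designed with an observer and a protocol. Without attacks, finite settling has been obtained through periodic gains [5], act-and-wait switching [6], and time-varying gains with delays [7]. On the scheduling side, [8] treats uncoupled plants under jamming, and [9] finds little benefit in uneven sampling for the $h_2$ and $h_\infty$ criteria.

In this paper we keep the controller of [2] and ask whether Round-robin really is the level to aim for. It is not. The contribution has two parts.

First, we prove that a broad class of weakly coupled networks admits a *deadbeat timetable*, that is, a fixed list of transmission instants whose transition matrix is zero. The mechanism is specific to distributed systems: some subsystems stay silent, and their held samples act on the others through the coupling. It works even in cases where neither an isolated subsystem nor the simultaneously sampled network can be made deadbeat.

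Second, we prove that on a fast enough channel a deadbeat timetable of length $\ell$ is stabilizing whenever $1/T+2\ell/\tau_D<1$. We also show that the strategies of [2], with small slots and thresholds, have a true ceiling below one.

Section II gives the framework. Section III contains the existence theorem and the results under DoS. Section IV gives quantitative bounds for scalar subsystems. Section V presents two examples, the second of which shows that our rank condition cannot be lowered. Section VI concludes.

### A. Notation

A prime marks transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $\wedge^kX$ is the matrix of $k\times k$ minors of $X$. A set of matrices is *Zariski dense* if no nonzero polynomial in the entries vanishes on it. A sequence $h\to\infty$ is *recurrent* for a matrix if $e^{\mathrm{i}h\operatorname{Im}\alpha}\to1$ for each of its eigenvalues $\alpha$. Such sequences exist by Dirichlet's approximation theorem. The letter $C$ denotes constants that may change from line to line.

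We use three known facts.

- **(F1)** The Zariski closure in $GL_d(\mathbb R)$ of a semigroup of invertible matrices is a group. If the semigroup is Zariski dense, it contains a matrix with a simple eigenvalue strictly larger in modulus than all the others [10], [11, Ch. 6].
- **(F2)** If a matrix preserves a closed, convex, pointed cone with nonempty interior, its spectral radius is an eigenvalue [12, Ch. 1].
- **(F3)** If $g:[0,1]^d\to\mathbb R^d$ is continuous, and each $g_i$ is negative where $\theta_i=0$ and positive where $\theta_i=1$, then $g$ has a zero (Poincaré–Miranda theorem [13]).

## II. Framework

### A. Networked distributed system

As in [2], consider $N\ge2$ subsystems
$$\dot x_i=A_ix_i+B_iu_i+\sum_{j\in N_i}H_{ij}x_j,\qquad u_i=K_i\hat x_i+\sum_{j\in N_i}L_{ij}\hat x_j .$$
Here $x_i\in\mathbb R^{n_i}$, $N_i$ is the set of neighbors of $i$ in an undirected graph, and $\hat x_i$ is the last sample of $x_i$ that was successfully broadcast. Each $\Phi_i=A_i+B_iK_i$ is Hurwitz. With $n=\sum n_i$, the stacked system is
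$$\dot x=Ax+F\hat x,\qquad \Phi:=A+F.\tag{2}$$
The blocks of $A$ are $A_i$ and $H_{ij}$, and those of $F$ are $B_iK_i$ and $B_iL_{ij}$. The coupling strength is
$$\varepsilon:=\max_i\sum_{j\in N_i}\big(\|H_{ij}\|+\|B_iL_{ij}\|\big).$$
For $S\subseteq\{1,\dots,N\}$, let $F_S$ be $F$ with the block columns outside $S$ set to zero.

### B. DoS attacks: frequency and duration

DoS is active on a sequence of disjoint intervals, possibly single points, and every packet sent during these intervals is lost. Let $n_D(\tau,t)$ count the intervals that begin in $[\tau,t)$, and let $\Xi(\tau,t)$ be the attacked part of $[\tau,t]$. We adopt the model of [1].

**Assumption 1** (DoS frequency). There are $\eta\ge0$ and $\tau_D>0$ with $n_D(\tau,t)\le\eta+(t-\tau)/\tau_D$ for all $t\ge\tau\ge0$.

**Assumption 2** (DoS duration). There are $\kappa\ge0$ and $T>1$ with $|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$ for all $t\ge\tau\ge0$.

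### C. Transmission strategies

Under *Round-robin*, the subsystems transmit in turn, one every $\Delta$ time units. The *hybrid strategy* of [2] completes one such round after each attack. It then uses event triggering to maintain $\|\hat x_i-x_i\|\le\max\{\sigma_i\|x_i\|,c_i\}$ until the next attack.

A *timetable* of length $\ell$ assigns to each subsystem a finite set of transmission instants in $[0,\ell)$ that contains $0$. Without DoS it gives $x(\ell)=Mx(0)$ for a matrix $M$, which depends continuously on the instants. The timetable is *deadbeat* if $M=0$. If all subsystems transmit only at $0$ and the length is $h$, the matrix is
$$R(h)=I+\int_0^he^{At}dt\,(A+F).\tag{3}$$

Let $\mathcal M$ be the set of matrices of all timetables, together with $I$. It is a semigroup, because timetables can be concatenated. It is path connected, because shrinking all times of a timetable by a common factor joins its matrix to $I$. Let $\mathcal M_S$ be the corresponding set for the system in which $F$ is replaced by $F-F_S$.

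The channel carries one packet at a time. To *run* a timetable with slot $\Delta$, we repeat it with period $\ell$ and postpone every instant of subsystem $i$ by $(i-1)\Delta$. For small $\Delta$, any two packets are then at least $\Delta$ apart. Neither acknowledgments nor attack detection are used.

## III. Main result

We first construct deadbeat timetables in the absence of DoS, and then study their resilience.

### A. Deadbeat timetables for weakly coupled systems

Call a pair $(A,F)$ of $d\times d$ matrices *regular* if $\Psi=A+F$ is invertible and the Lie algebra generated by $\Psi$ and $F\Psi$ is $\mathbb R^{d\times d}$. This is a finite rank test. Part (b) below is a version of Brockett's computation for single-loop feedback [14].

**Lemma 1.** (a) If $(A,F)$ is regular, the semigroup generated by the invertible matrices $R(h)$, $h>0$, is Zariski dense.

(b) Let $b,g$ be vectors and let $\Psi=A+bg'$ be invertible. If $(A,b)$ is controllable, $(g',A)$ is observable and $g'\Psi b\ne0$, then $(A,bg')$ is regular.

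*Proof.* (a) By (F1), the Zariski closure is a Lie group, and it contains $R(h)$ for small $h\ge0$. Its Lie algebra therefore contains $R(h)^{-1}\,dR/dh$. The value and the derivative of this curve at $0$ are $\Psi$ and $A\Psi-\Psi^2=-F\Psi$. By regularity the group contains an open set, which proves the claim.

(b) The matrix $bg'\Psi$ is a nonzero multiple of a rank-one projection $J$. In a suitable basis,
$$J=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad \Psi=\begin{bmatrix}\psi&q'\\p&D\end{bmatrix}.$$
Since $(\Psi,b)$ is controllable and $(g'\Psi,\Psi)$ is observable, so are $(D,p)$ and $(q',D)$, respectively.

The Lie algebra is invariant under $[J,\cdot]$, so it contains the components of $\Psi$ in the three eigenspaces of this map. These are the block $p$ alone, the block $q'$ alone, and $\operatorname{diag}(\psi,D)$. It thus contains $\operatorname{diag}(0,D)$. Repeated brackets with this matrix give the blocks $D^jp$ and $q'D^j$, hence all matrices supported on the first row or the first column. These generate $\mathbb R^{d\times d}$. ∎

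Let $\nu_i$ be the number of eigenvalues of $A_i$ with positive real part. Let $n_s$ be the total number of eigenvalues of $A_1,\dots,A_N$ with negative real part. Both counts include multiplicities.

**Assumption 3** (Subsystems). For each $i$, the matrix $A_i$ has no eigenvalue on the imaginary axis, $1\le\nu_i\le N$, and $(A_i,B_iK_i)$ is regular.

**Assumption 4** (Interconnection). The pair $(A,F_{\{1\}})$ is regular.

**Remark 1.** For any dimensions and any connected graph, the regularity requirements hold for almost all system matrices. They fail on an algebraic set, so one regular instance of each pair suffices. Let $b=g$ be the first coordinate vector and $F_{\{1\}}=bg'$. The pattern of $A$ is strongly connected with a free diagonal. By structural controllability [15] and its dual, almost every $A$ with this pattern satisfies Lemma 1(b). The same argument applies to each subsystem.

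The next lemma reduces the matrix equation $M=0$ to scalar sign changes. Inserting a matrix between two copies of a product is a device used by Bochi and Morris for the lower spectral radius [16]. Here connectedness makes the cancellation exact.

**Lemma 2.** Call $k\in\{1,\dots,n\}$ *sign-changing* if, for all $U,V\in\mathbb R^{n\times k}$ of rank $k$, the function $M\mapsto\det(V'MU)$ takes both signs on $\mathcal M$. If every $k$ is sign-changing, a deadbeat timetable exists.

*Proof.* Let $X\in\mathcal M$ have minimal rank $k$, and suppose that $k\ge1$. Write $X=UV'$ with $U,V\in\mathbb R^{n\times k}$. Since $\mathcal M$ is connected, $\det(V'MU)=0$ for some $M\in\mathcal M$. Then $XMX=U(V'MU)V'$ belongs to $\mathcal M$ and has rank below $k$, a contradiction. ∎

Negative signs are supplied by open-loop instability. The first step below uses invariant cones in a way familiar from bilinear control [17].

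**Lemma 3.** Under Assumption 3, for every sufficiently large $\ell$, each isolated subsystem has three timetables of length $\ell$ with the following spectra.

- Type $0$: all eigenvalues lie in the open unit disc.
- Type $+$: one simple eigenvalue exceeds $1$, and the others lie in the open unit disc.
- Type $-$: one simple eigenvalue is below $-1$, and the others lie in the open unit disc.

*Proof.* We drop the index $i$, so that $A$, $\Phi$ and $R(h)$ refer to the subsystem. Let $\mathcal G$ be the semigroup of Lemma 1(a). Since $\det R(h)$ is analytic and $R(0)=I$, the Euclidean closure of $\mathcal G$ contains every $R(h)$. It also contains $e^{\Phi t}=\lim_pR(t/p)^p$. There are three steps.

*Step 1. For all unit vectors $u,v$, some $W\in\mathcal G$ satisfies $v'Wu>0$.* Suppose not. The closed convex cone $\mathcal K$ generated by $\mathcal Gu$ is then invariant, nonzero and contained in a half-space. By Zariski density, $\mathcal G$ has no nontrivial invariant subspace. Applying this to $\mathcal K\cap(-\mathcal K)$ and $\mathcal K-\mathcal K$ shows that $\mathcal K$ is pointed and has nonempty interior. It is preserved by
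$$Q(h):=\int_0^\infty R(h)e^{\Phi t}dt=A^{-1}-\Phi^{-1}-A^{-1}e^{Ah}.$$

Let $a>0$ be the largest real part of an eigenvalue of $A$. The matrices $e^{-ah}Q(h)$ and $-e^{-ah}A^{-1}e^{Ah}$ grow at most polynomially and differ by an exponentially small term. Hence the difference of their characteristic polynomials tends to zero. Along a recurrent sequence for $A$, the eigenvalues of $e^{-ah}Q(h)$ therefore tend to $-1/\alpha$ for the eigenvalues $\alpha$ with $\operatorname{Re}\alpha=a$, and to $0$ for the others. Those of largest modulus eventually have negative real part, which contradicts (F2).

By compactness, there are a finite set $\mathcal W\subset\mathcal G$ and $c>0$ with $\max_{W\in\mathcal W}v'Wu\ge c$ for all unit $u,v$. Taking singular vectors gives, for all matrices $X,Y$,
$$\max_{W\in\mathcal W}\|YWX\|\ge c\|Y\|\|X\|.\tag{4}$$

*Step 2. A timetable of type $-$.* By (F1), there is $Z\in\mathcal G$ such that all limit points of $Z^p/\|Z^p\|$ have rank one. The norms of the matrices $e^{\Phi t}$ and $R(h)$ together fill $(0,\infty)$. We can therefore choose $Y_p\in\mathcal G$ with $\|Y_p\|\|Z^p\|\in[2/c^2,3/c^2]$.

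By (4), there are $W_p\in\mathcal W$ such that the bounded sequence $X_p=Y_pW_pZ^p$ has norms at least $2/c$. A subsequence converges to a rank-one matrix $\varrho uv'$, with $u,v$ unit vectors and $\varrho\ge2/c$. Choose $W\in\mathcal W$ with $v'W(-u)\ge c$. The only nonzero eigenvalue of $\varrho uv'W$ is simple and equals $\varrho v'Wu\le-2$. Hence $X_pW$ is of type $-$ for some $p$.

*Step 3. Adjusting the length.* Let $\ell_1$ be the length of this timetable. For small $\delta>0$, its type survives time scaling by any factor in $(1-\delta,1+\delta)$. Repeating it $p$ times gives type $-$ for odd $p$ and type $+$ for even $p$. For either parity, the intervals $(p\ell_1(1-\delta),p\ell_1(1+\delta))$ cover all large numbers. Finally, $R(\ell/p)^p$ is of type $0$ for large $p$. ∎

The next lemma is where the distributed structure enters. Silent subsystems contribute neutral directions, so one negative sign serves a whole range of $k$.

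**Lemma 4.** Let Assumption 4 hold, let $S\subseteq\{2,\dots,N\}$, and let $\Phi$ and $\Phi-F_S$ be invertible. Suppose that some $G\in\mathcal M_S$ has no eigenvalue on the unit circle and has $\nu$ eigenvalues outside it, with product $\mu<0$. Then every $k\le n$ with
$$\nu\le k\le\nu+\operatorname{rank}F_S$$
is sign-changing.

*Proof.* *Step 1. The effect of silence.* Let the subsystems in $S$ transmit only at time $0$, and let the others follow a timetable with matrix $R\in\mathcal M_S$. Put $E=-(\Phi-F_S)^{-1}F_S$. The variables $z=x-Ex(0)$ and $\hat z=\hat x-Ex(0)$ satisfy $\dot z=Az+(F-F_S)\hat z$. Hence
$$E+R(I-E)\in\mathcal M,\qquad I-E=(\Phi-F_S)^{-1}\Phi.\tag{5}$$

*Step 2. Density.* The set $\mathcal M_{\{2,\dots,N\}}$ is Zariski dense by Assumption 4 and Lemma 1(a). Apply Step 1 to the system $(A,F-F_S)$ with silent set $\{2,\dots,N\}$. This maps $\mathcal M_{\{2,\dots,N\}}$ into $\mathcal M_S$ by an affine map whose linear part is right multiplication by the invertible matrix $(A+F_{\{1\}})^{-1}(\Phi-F_S)$. So $\mathcal M_S$ is Zariski dense, and by (5) so is $\mathcal M$.

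*Step 3. Alternating signs.* Let $r=\operatorname{rank}F_S$ and write $E=E_1E_2$, where $E_1\in\mathbb R^{n\times r}$ and $E_2\in\mathbb R^{r\times n}$ have rank $r$. Fix $U,V$ as in Lemma 2. For $M_1,M_2\in\mathcal M$ and $R_1,R_2\in\mathcal M_S$, (5) gives
$$M^{(p)}:=M_2\big(E+R_2G^pR_1(I-E)\big)M_1\in\mathcal M.$$
We have $V'M^{(p)}U=\tilde V'\tilde G^p\tilde U$, where $\tilde G=\operatorname{diag}(G,I_r)$ and
$$\tilde U=\begin{bmatrix}R_1(I-E)M_1U\\E_2M_1U\end{bmatrix},\qquad \tilde V=\begin{bmatrix}R_2'M_2'V\\E_1'M_2'V\end{bmatrix}.$$

Decompose $\wedge^k\tilde G$ according to the numbers of expanding, neutral and contracting factors. The block with all $\nu$ expanding factors and $k-\nu$ neutral ones is present, since $0\le k-\nu\le r$, and it equals $\mu I$. Every other block has spectral radius below $|\mu|$. Thus $\mu^{-p}(\wedge^k\tilde G)^p$ converges to a nonzero matrix $\Pi$. By the Cauchy–Binet formula,
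$$\mu^{-p}\det(V'M^{(p)}U)\longrightarrow(\wedge^k\tilde V)'\,\Pi\,(\wedge^k\tilde U).\tag{6}$$

The limit is a polynomial in $(M_1,M_2,R_1,R_2)$. To see that it is not the zero polynomial, let these four matrices be arbitrary. Then $M_1U$ can be any $n\times k$ matrix of rank $k$. Since $E_2$ is onto, the lower block of $\tilde U$ ranges over a dense set, and $R_1$ then assigns the upper block freely. The same holds for $\tilde V$. So $(\tilde U,\tilde V)$ ranges over a dense set, on which the right side of (6) cannot vanish identically because $\Pi\ne0$.

By Step 2, the limit is nonzero for some $M_1,M_2\in\mathcal M$ and $R_1,R_2\in\mathcal M_S$. Since $\mu<0$, the determinant alternates in sign for large $p$. ∎

**Theorem 1.** Fix $N$ subsystems satisfying Assumption 3. There is $\varepsilon_0>0$ such that every interconnection with $\varepsilon<\varepsilon_0$ that satisfies Assumption 4 and
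$$\operatorname{rank}F_{\{2,\dots,N\}}\ge n_s+\nu_1-1\tag{7}$$
has a deadbeat timetable.

*Proof.* Fix $\ell$ for which Lemma 3 applies to all subsystems. For $1\le q\le j\le N$, put
$$S_j=\{j+1,\dots,N\},\qquad m_j=\nu_{j+1}+\dots+\nu_N,\qquad r_j=\operatorname{rank}F_{S_j}.$$
Give subsystem $1$ its timetable of type $-$, subsystems $2,\dots,q$ those of type $+$, and subsystems $q+1,\dots,j$ those of type $0$. Let $G_{q,j}\in\mathcal M_{S_j}$ be the resulting matrix.

At $\varepsilon=0$, this matrix is block diagonal, with blocks $e^{A_i\ell}$ for $i>j$. It has no eigenvalue on the unit circle, and it has $m_j+q$ eigenvalues outside it, with negative product. Moreover, $\Phi$ is Hurwitz, $\Phi-F_{S_j}$ is invertible, and $r_j\ge N-j$ because each $B_iK_i\ne0$. These finitely many properties persist for $\varepsilon$ below some $\varepsilon_0>0$.

Apply Lemma 4 for $q=1,\dots,j$. Every $k\le n$ with
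$$m_j+1\le k\le m_j+j+r_j$$
is then sign-changing. For $j\ge2$ we have $j+r_j\ge N\ge\nu_j$, so this range contains $m_j+1,\dots,m_{j-1}$. For $j=1$, condition (7) gives $m_1+1+r_1\ge m_1+\nu_1+n_s=n$. Since $m_N=0$, the ranges cover $1,\dots,n$, and Lemma 2 applies. ∎

**Remark 2.** Any subsystem can be labeled as subsystem $1$. If there are no stable open-loop poles, (7) is automatic, because $r_1\ge N-1\ge\nu_1-1$. Now suppose that each subsystem has one input, one stable pole and one unstable pole, as an inverted pendulum does. Then (7) asks for rank $N$. On a connected graph this holds for almost all coupling gains, since it holds when one $L_{1j}$ is not a multiple of $K_j$ and the others vanish. In neither case do the local gains need tuning beyond being stabilizing and generic.

### B. Stabilization under DoS

Let $\xi=(x,\hat x)$ and $|\xi|=\max_i\max\{\|x_i\|,\|\hat x_i\|\}$. A transmission never increases $|\xi|$. Hence there is $\omega>0$, depending only on (2), such that under any strategy and any attack
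$$|\xi(t)|\le e^{\omega(t-\tau)}|\xi(\tau)|,\qquad t\ge\tau.\tag{8}$$

**Theorem 2.** Consider system (2).

(a) Suppose that it has a deadbeat timetable of length $\ell$, and that
$$\frac1T+\frac{2\ell}{\tau_D}<1.\tag{9}$$
There is $\Delta_0>0$, independent of $\eta$ and $\kappa$, such that running the timetable with any slot $\Delta<\Delta_0$ gives exponential stability under every DoS sequence satisfying Assumptions 1 and 2.

(b) Suppose that $\Phi$ is Hurwitz, and let $-\lambda$ be the smallest real part of its eigenvalues. Suppose that the largest real part $a$ of the eigenvalues of $A$ is positive. If
$$\frac1T>\frac{\lambda}{\lambda+a},\tag{10}$$
then for every $\tau_D$ there is a periodic DoS sequence satisfying Assumptions 1 and 2 with the following property. For all sufficiently small $\Delta$ and $\sigma_i$, and any $c_i$, both Round-robin and the hybrid strategy have an unbounded solution.

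*Proof.* *Step 1. Part (a).* Take $\Delta$ small, with $N\Delta<\ell$, and let $I_p=[p\ell,(p+1)\ell+N\Delta]$. If $I_p$ is free of DoS, the transition matrix of $\xi$ across $I_p$ is a smooth function of $\Delta$. It vanishes at $\Delta=0$: the first round sets $\hat x=x$, the timetable brings $x$ to zero, and the closing round clears $\hat x$. Its norm is therefore at most $C\Delta$.

Put $\vartheta=1-1/T-2\ell/\tau_D>0$ and require $N\Delta\le\vartheta\tau_D/2$. At least $t/\ell-2$ of the intervals $I_p$ lie in $[0,t]$. An attack of duration $\tau$ meets at most $(\tau+2\ell+N\Delta)/\ell$ of them. By Assumptions 1 and 2, at least $\vartheta t/(2\ell)-C_1$ of them are free of DoS, where $C_1$ does not depend on $t$.

Intervals with indices of equal parity are disjoint. Keeping the more frequent parity and using (8) elsewhere, we obtain, for $C\Delta<1$,
$$|\xi(t)|\le C_2\,e^{\omega t}(C\Delta)^{\vartheta t/(4\ell)}|\xi(0)|.$$
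This decays exponentially once $C\Delta<e^{-4\omega\ell/\vartheta}$. Only $C_1$ and $C_2$ depend on $\eta$ and $\kappa$.

*Step 2. Part (b) with continuous feedback between attacks.* Let $f_h(t)=\operatorname{tr}(R(h)e^{\Phi t})$. By (3),
$$\int_0^\infty f_h(t)\,dt=-\operatorname{tr}\Phi^{-1}-\int_0^h\operatorname{tr}e^{At}\,dt.$$
Along a recurrent sequence for $A$, the right side times $e^{-ah}$ tends to $-\sum_{\operatorname{Re}\alpha=a}1/\alpha<0$.

By (10), we can choose $\lambda_1>\lambda$ with $\lambda_1(T-1)<a$. All the $f_h$ solve the scalar differential equation whose characteristic polynomial is that of $\Phi$. On its finite-dimensional solution space, $\max_{[0,1]}|f|$ is a norm, and the backward shift by $t$ has norm at most $Ce^{\lambda_1t}$. Therefore
$$\Big|\int_0^\infty f_h\Big|\le Ce^{\lambda_1t}\max_{[t,t+1]}|f_h|.$$
Take $t=(T-1)h$, with $h\ge\tau_D$ far along the recurrent sequence. Then $|f_h(t_*)|>n$ for some $t_*\ge(T-1)h$. Hence $R(h)e^{\Phi t_*}$ has spectral radius above one.

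Let the attack alternate free intervals of length $t_*$ with DoS intervals of length $h$. It satisfies Assumptions 1 and 2 with $\eta=1$ and $\kappa=h$.

*Step 3. Part (b) for the two strategies.* Let $\xi_p$ be the state at the start of the $p$-th free interval. Put $\sigma=\max\sigma_i$ and $\bar c=\max c_i$, both taken as zero for Round-robin. After the first $N\Delta$ time units of that interval, either strategy gives $\|\hat x-x\|\le C(\Delta+\sigma)|\xi_p|+C\bar c$, by (8). Integrating $\dot x=\Phi x+F(\hat x-x)$ over the free interval, and (2) over the attack, yields
$$|\xi_{p+1}-\Lambda\xi_p|\le C(\Delta+\sigma)|\xi_p|+C\bar c,\qquad \Lambda(x,\hat x):=\big(R(h)e^{\Phi t_*}x,\ e^{\Phi t_*}x\big).$$

Choose $\varrho>1$ below the spectral radius of $\Lambda$ and different from the moduli of its eigenvalues. Split $\xi=\xi^++\xi^-$ along the spectral subspaces outside and inside the circle of radius $\varrho$. In adapted norms, $\Lambda$ multiplies $\|\xi^+\|$ by at least $\varrho+\delta$ and $\|\xi^-\|$ by at most $\varrho-\delta$, for some $\delta>0$.

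For small $\Delta+\sigma$, the quantity $y_p=\|\xi_p^+\|-\|\xi_p^-\|$ thus satisfies $y_{p+1}\ge\varrho y_p-C\bar c$. It diverges if $y_0$ is large. Since $\hat x$ consists of past samples of $x$, the state $x$ is unbounded. ∎

**Remark 3.** Part (b) concerns small $\Delta$ and $\sigma_i$, which is where (1) is most favorable. In that limit the packet rate of Round-robin diverges, while that of the timetable stays constant. The timetable pays in precision: our bound $\Delta_0$ is exponentially small in $\ell/\vartheta$. Step 1 also tolerates errors in the model and in the instants, as long as they are of the same order as $\Delta_0$.

## IV. Scalar subsystems: a size-independent coupling bound

Theorem 1 does not bound the length of the timetable, and its $\varepsilon_0$ may depend on $N$. For scalar subsystems, a different construction removes both limitations and needs no regularity.

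**Theorem 3.** Let all subsystems be scalar, with $(A_i,\Phi_i)$ in a fixed compact subset of $[0,\infty)\times(-\infty,0)$. There are $\varepsilon_0,\ell_0,p_0>0$, depending only on this set, with the following property. For every $N$ and every interconnection with $\varepsilon<\varepsilon_0$, there is a deadbeat timetable of length at most $N^2\ell_0$ in which each subsystem transmits at most $N^2p_0$ times.

*Proof.* *Step 1. Frames.* The isolated multiplier $R_i(h)$ in (3) is at most $1+\Phi_ih$. Choose $\ell_0$ and an integer $p_0$ such that $R_i(\ell_0)\le-1$ and $R_i(\ell_0/p_0)\ge1/2$ throughout the compact set.

A *frame* is a timetable of length $\ell_0$ in which subsystem $i$ transmits at the times $\theta_ij\ell_0/p_0$, $j=0,\dots,p_0-1$, for some $\theta_i\in[0,1]$. Its isolated multiplier $\gamma_i(\theta_i)$ is continuous, with $\gamma_i(0)\le-1$ and $\gamma_i(1)\ge2^{-p_0}$. For $\varepsilon\le1$, Gronwall's inequality in the maximum norm gives
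$$|x_i(\ell_0)-\gamma_i(\theta_i)x_i(0)|\le C\varepsilon\|x(0)\|_\infty,\tag{11}$$
where $C$ depends only on the compact set. Choose $\varepsilon_0\le1$ with $2C\varepsilon_0<2^{-p_0}$.

*Step 2. Steering one state to zero.* Normalize $\|x(0)\|_\infty=1$ and let $J=\{i:|x_i(0)|=1\}$. For $i\notin J$, fix $\theta_i$ with $\gamma_i(\theta_i)=0$. As a function of the remaining parameters, define $g=\max_{i\notin J}|x_i(\ell_0)|$, with $g=0$ if $J$ contains every index. By (11), $0\le g\le C\varepsilon$.

For $i\in J$, the function $x_i(0)x_i(\ell_0)-g$ is negative where $\theta_i=0$ and positive where $\theta_i=1$. By (F3), some frame gives $|x_i(\ell_0)|=g$ for all $i\in J$. Then either $x(\ell_0)=0$, or the maximum modulus is attained on a strictly larger set than $J$. Hence at most $N$ frames bring the given state to zero.

*Step 3. Steering all states to zero.* Start from $M=I$. While $M\ne0$, append frames that bring one nonzero vector in the range of $M$ to zero. This lowers the rank, so it happens at most $N$ times. ∎

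## V. Examples

### A. Example 1

The first example of [2] has
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad\Phi=\begin{bmatrix}-3.5&-0.4\\-1&-5\end{bmatrix}.$$
The duty cycle certified there is $1.75\%$. Here $a=1$ and $\lambda\approx5.231$. By Theorem 2(b), both strategies of [2], with small slots and thresholds, can be destabilized at duty cycle $84\%$.

The rank reduction of Lemma 2 can be carried out directly. With $p=e^h-1$ and $q=he^h-p$,
$$R(h)=\begin{bmatrix}1-3.5p-q&-0.4p-5q\\-p&1-5p\end{bmatrix},\qquad\det R(h)=1-8.5p+17.1p^2-q.$$
The determinant changes sign at $h_1\approx0.1685$, where $X=R(h_1)$ has rank one. The function
$$\operatorname{tr}(XR(h))\approx0.4238-1.3802p+0.5762q$$
changes sign at $h_2\approx0.2832$. Therefore $XR(h_2)X=\operatorname{tr}(XR(h_2))\,X=0$.

Three rounds followed by waits of $h_1,h_2,h_1$ thus form a deadbeat timetable, with $\ell\approx0.62$ s. It sends fewer than 10 packets per second, against 100 for the Round-robin used in [2]. On a fast enough channel, it is stabilizing whenever $1/T+1.25/\tau_D<1$.

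### B. Example 2

This example shows that (7) cannot be lowered by one, and that Theorem 1 relies on both coupling and asynchrony. Take $N$ identical subsystems on a line, with $x_i=(q_i,y_i)$ and
$$A_i=\begin{bmatrix}-1&1\\10&-4\end{bmatrix},\quad B_i=\begin{bmatrix}0\\1\end{bmatrix},\quad K_i=\begin{bmatrix}-10&3\end{bmatrix},\quad H_{i,i\pm1}=\begin{bmatrix}0&0\\\delta_1&0\end{bmatrix}.$$
Let $L_{12}=[\delta_2\ \ 0]$ and let all other coupling gains vanish. The numbers $\delta_1,\delta_2$ are small. The poles of $A_i$ are $1$ and $-6$, so (7) asks for rank $N$. The rank is $N$ if $\delta_2\ne0$ and $N-1$ if $\delta_2=0$.

*Regularity.* We use Lemma 1(b), with $K_i\Phi_iB_i=-13$. Let $\delta_1\ne0$. A left eigenvector of $A$ that annihilates the first input vanishes on subsystem $1$, and then successively along the line. A right eigenvector with eigenvalue $\alpha$ has $K_1x_1=(3\alpha-7)q_1$. Since $\alpha$ is near $1$ or $-6$, $K_1x_1=0$ forces $x_1=0$, and then the vector again vanishes along the line. So Assumption 4 holds. The same test on one subsystem gives Assumption 3.

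*The case $\delta_1\delta_2\ne0$.* Theorem 1 gives a deadbeat timetable.

*The case $\delta_2=0$.* Put $w_i=K_i(\hat x_i-x_i)$ and
$$V_i=20q_i^2-20q_iy_i+13y_i^2-w_i^2.$$
Without coupling, between transmissions,
$$\dot q_i=-q_i+y_i,\qquad\dot y_i=-y_i+w_i,\qquad\dot w_i=-10q_i+13y_i-3w_i,$$
and so
$$\dot V_i+4V_i=40q_i^2+6y_i^2+2w_i^2.$$
The right side is positive definite. For small $\delta_1$, the sum $V=\sum V_i$ therefore satisfies $\dot V\ge-4V$. A transmission resets some $w_i$ to zero and cannot decrease $V$. The part of $V$ that depends on $x$ is positive definite, so $\hat x(0)=x(0)$ implies
$$\|x(t)\|\ge c\,e^{-2t}\|x(0)\|\tag{12}$$
for a constant $c>0$, whatever the transmission instants. Thus no deadbeat timetable exists, although for $\delta_1\ne0$ only (7) fails, and it fails by one. Taking $\delta_1=0$ shows that no isolated subsystem has one either.

*Simultaneous transmissions.* These do not suffice even when $\delta_2\ne0$. Write $F=BK$ with $B=\operatorname{diag}(B_i)$, so that
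$$\det R(h)=\det e^{Ah}\,\det\Big(I_N+\int_0^hKe^{-At}B\,dt\Big).$$
The unstable modes of $A$ make a uniformly bounded contribution to the integral. The stable modes contribute $K_s\big(\int_0^he^{-A_st}dt\big)B_s$, where $A_s$ is near $-6I_N$ and $K_s,B_s$ are near invertible matrices. The least singular value of this term tends to infinity, uniformly for small coupling. Hence $R(h)$ is invertible for all $h$ beyond a fixed $h_0$. On $[0,h_0]$ it is invertible for small coupling, by (12) and continuity. Every product of matrices $R(h)$ is thus invertible.

## VI. Conclusions

We asked whether Round-robin marks the limit of the resilience available to a fixed distributed sample-and-hold controller. For the networks of Theorems 1 and 3, a fixed timetable is deadbeat. It tolerates any prescribed duty cycle below one if attacks are infrequent enough and the channel is fast enough. On an exponentially unstable plant, fast Round-robin does not.

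Some questions remain open. Theorem 1 gives no estimate of the timetable length, and we have not related its coupling bound to the small-gain condition of [2]. Subsystems with poles on the imaginary axis, or with more than $N$ unstable poles, are outside its scope. It would also be useful to know the best duty cycle attainable for a given accuracy of the model and the clocks.

## References

[1] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Automat. Control*, vol. 60, 2015.

[2] S. Feng, P. Tesi and C. De Persis, "Towards stabilization of distributed systems under denial-of-service," arXiv:1709.03766, 2017.

[3] S. Feng and P. Tesi, "Resilient control under denial-of-service: Robust design," *Automatica*, vol. 79, pp. 42–51, 2017.

[4] W. Liu, J. Sun, G. Wang, F. Bullo and J. Chen, "Resilient control under quantization and denial-of-service: Co-designing a deadbeat controller and transmission protocol," arXiv:2103.11862, 2021.

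[5] A. S. Morse, B. D. O. Anderson and W. A. Wolovich, "Deadbeat control using periodic feedback," *Proc. IEEE Conf. Decision and Control*, 1984.

[6] T. Insperger, P. Wahi, A. Colombo, G. Stépán, M. Di Bernardo and S. J. Hogan, "Full characterization of act-and-wait control for first-order unstable lag processes," *J. Vibration and Control*, vol. 16, 2010.

[7] K.-K. Zhang and E. Fridman, "Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems," arXiv:2610.38417, 2026.

[8] A. Kundu, "Scheduling networked control systems under jamming attacks," arXiv:2002.01757, 2020.

[9] D. J. Antunes and J. P. Hespanha, "Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control," *Proc. European Control Conf.*, 2024.

[10] I. Ya. Goldsheid and G. A. Margulis, "Lyapunov indices of a product of random matrices," *Russian Math. Surveys*, vol. 44, 1989.

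[11] Y. Benoist and J.-F. Quint, *Random Walks on Reductive Groups*. Springer, 2016.

[12] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[13] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, vol. 104, 1997.

[14] R. W. Brockett, "The Lie groups of simple feedback systems," *Proc. IEEE Conf. Decision and Control*, 1976.

[15] C.-T. Lin, "Structural controllability," *IEEE Trans. Automat. Control*, vol. 19, 1974.

[16] J. Bochi and I. D. Morris, "Continuity properties of the lower spectral radius," *Proc. London Math. Soc.*, vol. 110, 2015.

[17] O. G. do Rocio, L. A. B. San Martin and A. J. Santana, "Invariant cones and convex sets for bilinear control systems and parabolic type of semigroups," *J. Dynamical and Control Systems*, vol. 12, 2006.
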